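# On the Calibration Cost of Correct Equivariance

Claude

*Autonomous unpublished manuscript*

## Abstract

Building a symmetry into a model is usually considered harmless when the data share that symmetry. Accordingly, the known lower bounds on the expected calibration error (ECE) of invariant classifiers vanish unless the symmetry is wrong. We show that a correct symmetry can force a Lipschitz model to be miscalibrated, and we determine by how much. On a Gaussian problem in the plane, a probit model is perfectly calibrated, while every reflection-equivariant model with the same Lipschitz bound and accuracy has ECE above $0.07$. For a large Lipschitz constant $K$ and a class boundary of weighted area $S$, we find the optimal trade-off between ECE and classification error to leading order. Perfect calibration requires error $S/(4K)$ without symmetry, about $0.311\,S/K$ for a rotation-invariant model of a spherical boundary, and about $0.386\,S/K$ when the boundary consists of mirrors. A compact symmetry group costs nothing at this order exactly when neither its mirrors nor any single orbit covers a positive area of the boundary.

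## 1 Introduction

Equivariant networks are often chosen for tasks with little data, where a reliable confidence estimate matters as much as an accurate label. The risks of imposing a wrong symmetry are well documented (Wang et al., 2023). A correct symmetry appears safe. Averaging a predictor over the group increases neither its Lipschitz constant nor any convex loss that respects the symmetry.

Berman et al. (2026) began the theoretical study of how equivariance affects calibration. They bound the ECE of an invariant classifier from below, and for $K$-Lipschitz confidence they give a bound proportional to $1/K$. These bounds are driven by symmetry mismatch and give nothing when the symmetry is correct. Yet their experiments find that correct symmetry does not reliably improve calibration. Is there a positive lower bound when the symmetry is correct? What is the best constant in a bound of order $1/K$? Can the symmetry itself be responsible for miscalibration?

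We answer these questions for deterministic labels, the setting of their paper. A Lipschitz model passes through intermediate confidences on its way from one class to another. To be calibrated, it must be wrong at the right frequency at each of these confidences. The cheapest way is to displace the transition by different amounts at different points of the class boundary. Symmetry can prevent this in two ways. A reflection that exchanges the two labels pins the transition to its mirror, and an orbit of positive area forces a whole piece of the transition to move together. We prove that, to leading order in $1/K$, there is no other obstruction.

Our contributions are the following.

1. At a *fixed Lipschitz constant*, we give correctly symmetric problems on which calibrated equivariant models are far less accurate than calibrated unconstrained ones (Section 4).
2. For *large Lipschitz constants*, we prove an ECE lower bound for every compact Lie group of isometries. We match it under a mild condition on the orbits, with models whose ECE is exactly zero at the calibrated end of the trade-off (Sections 5.2 and 5.3).
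3. We compute the *optimal trade-off* in closed form when no orbit has positive boundary area, and we characterize the symmetries that cost nothing (Section 5.4).

## 2 Related Work

**Equivariant Learning.** Wang et al. (2023) and Petrache and Trivedi (2023) quantify the error caused by symmetry mismatch. Elesedy and Zaidi (2021) use group averaging to prove a benefit from correct symmetry. The fact that an equivariant model cannot be confident near a mirror is an instance of Curie's principle, whose Lipschitz form is stated by Kaba and Ravanbakhsh (2023). Chlon and Chlon (2026) relate symmetry breaking in log-loss minimizers to model classes that are not closed under averaging. Our constraint is of that kind, since averaging calibrated forecasts destroys calibration (Ranjan and Gneiting, 2010).

**Calibration Error.** We use the confidence ECE of Guo et al. (2017) and bound it with test functions, as in Kakade and Foster (2008). The closest work is Berman et al. (2026), reviewed in Section 3.3. We know of no earlier proof that a correct symmetry worsens the attainable trade-off between ECE and accuracy.

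**Lipschitz Classifiers.** Béthune et al. (2022) show that a Lipschitz constraint need not cost accuracy, using the signed distance to the boundary. That model is the zero-error end of our trade-off. Chiron et al. (2026) tune the Lipschitz constant during training to obtain calibration. Our bounds concern what any training method can achieve.

**Sharp Interface Limits.** Reducing the cost of a thin transition to a boundary area by slicing is standard (Modica, 1987). Bungert and Stinson (2024) do so for adversarial training. Calibration differs in that it couples all points of equal confidence, so our limit is not additive over the boundary. Our use of position along the boundary in place of randomness follows the purification idea of Dvoretzky et al. (1951).

## 3 Background

We define the model class, express ECE in terms of two measures, and recall the existing lower bounds.

### 3.1 Equivariance and Lipschitz Models

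Let $X$ be a complete connected Riemannian manifold of dimension $d\ge2$, such as $\mathbb R^d$. Inputs have distribution $\mathbb P$, and labels are given by $f\colon X\to Y$ with $Y$ finite. A compact Lie group $G$, possibly finite, acts smoothly by isometries on $X$ and continuously on $Y$. The symmetry is always *correct*: $\mathbb P$ is invariant and $f(gx)=gf(x)$ off an invariant null set.

A model is a Borel map $h=(h_Y,h_P)\colon X\to Y\times[0,1]$, giving a label and a confidence. Its error is $\operatorname{err}(h)=\mathbb P(h_Y\ne f)$, and its accuracy is $\operatorname{acc}(h)=1-\operatorname{err}(h)$.

**Definition 1 (Lipschitz models).** The class $\mathscr H_K$ consists of the models for which $h_P$ is $K$-Lipschitz and $h_Y$ is locally constant on $\{h_P>1/2\}$. Such a model lies in $\mathscr H_K^G$ if $h_P$ is invariant and $h_Y(gx)=gh_Y(x)$ whenever $h_P(x)>1/2$.

Every network with $K$-Lipschitz class probabilities gives a model in $\mathscr H_K$. If the network is equivariant, the model lies in $\mathscr H_K^G$ however ties are broken. Some link between label and confidence is necessary, since otherwise the perfect model $(f,1)$ would be allowed. Write

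$$u_y(x)=\tfrac12+\big(h_P(x)-\tfrac12\big)_+\,\mathbb 1(h_Y(x)=y).$$

**Lemma 1.** *Let $h\in\mathscr H_K$. If $h_Y(x)\neq h_Y(x')$, then*

$$\big(h_P(x)-\tfrac12\big)_++\big(h_P(x')-\tfrac12\big)_+\le K\operatorname{dist}(x,x').$$

*Each $u_y$, and each difference $u_y-u_{y'}$, is $K$-Lipschitz.*

*Proof.* A minimizing geodesic from $x$ to $x'$ contains a point with $h_P\le1/2$, since otherwise $h_Y$ would be constant along it. Apply the Lipschitz bound on both sides of that point. The last claim follows from this inequality when the labels differ, and from the Lipschitz bound on $h_P$ when they agree. ∎

For two labels, the models in $\mathscr H_K$ with $h_P\ge1/2$ are therefore exactly the classifiers with a $K$-Lipschitz class probability.

### 3.2 Calibration Error

Let $\mu_c(A)=\mathbb P(h_P\in A,\ h_Y=f)$ and $\mu_e(A)=\mathbb P(h_P\in A,\ h_Y\ne f)$. These measures record the confidence of correct and erroneous predictions. Then

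$$\operatorname{ECE}(h)=\mathbb E\,\big|\mathbb P(h_Y=f\mid h_P)-h_P\big|=\|\Delta\|,\qquad \Delta=(1-p)\mu_c-p\,\mu_e, \tag{1}$$

where $\|\Delta\|=|\Delta|([0,1])$ is the total variation norm. In particular,

$$\operatorname{ECE}(h)\ge\int\psi\,d\Delta\quad\text{for }|\psi|\le1,\qquad \operatorname{ECE}(h)\ge\operatorname{acc}(h)-\mathbb E\,h_P. \tag{2}$$

We denote the least error of a calibrated equivariant model by

$$R_K^G=\inf\{\operatorname{err}(h):h\in\mathscr H_K^G,\ \operatorname{ECE}(h)=0\},$$

and write $R_K$ when the group is trivial.

### 3.3 Existing Lower Bounds

Theorem 5 of Berman et al. (2026) states that an invariant model has $\operatorname{ECE}\ge\int_0^m r(p)(m-p)\,dp$. Here $r$ is the density of $h_P$, and $m$ is the least accuracy that an invariant labelling can have on a confidence fiber. Their Proposition 5 replaces $r$ by a multiple of $1/K$ and $m$ by a lower estimate.

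If $f$ is invariant, an invariant labelling can be wrong everywhere, so $m=0$. A useful bound for this case must also involve the model's accuracy, because a constant model whose confidence equals its accuracy is invariant and calibrated.

## 4 Calibration at a Fixed Lipschitz Constant

This section gives two separations that need no asymptotics. The group exchanges the labels in the first and fixes them in the second.

### 4.1 Equivariant Classification

Let $x_1\sim\mathcal N(0,\lambda^2)$ and $x_2\sim\mathcal N(0,1)$ be independent, and let $f(x)=\operatorname{sign}x_1$. The group $G=C_2$ negates $x_1$ and exchanges the labels. After a rotation, this is the task of deciding which of two correlated measurements is larger. Let $\Phi$ be the standard normal distribution function.

**Theorem 1.** *Put $\gamma=K\lambda\sqrt{2/\pi}$.*

1. *Every $h\in\mathscr H_K^G$ satisfies $\operatorname{ECE}(h)\ge\operatorname{acc}(h)-\frac12-\gamma$.*
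2. *If $0<\zeta<\pi/2$ and $\tan\zeta\,\sqrt{\sin^2\zeta+\lambda^2\cos^2\zeta}\le\pi\gamma$, then $\mathscr H_K$ contains a calibrated probit model of accuracy $\frac12+\zeta/\pi$.*
3. *Every calibrated $h\in\mathscr H_K$ has accuracy at most $\frac12+\sqrt{\gamma/2}$.*

*Proof.* The reflection fixes each point of the line $x_1=0$ and fixes no label. An equivariant model thus has $h_P\le1/2$ on that line, so $\mathbb E h_P\le\frac12+K\mathbb E|x_1|=\frac12+\gamma$. The first claim follows from (2).

For the second, let $Z=(x_1/\lambda)\sin\zeta+x_2\cos\zeta$. Given $Z$, the variable $x_1/\lambda$ is normal with mean $Z\sin\zeta$ and variance $\cos^2\zeta$. Hence $\mathbb P(f=1\mid Z)=\Phi(Z\tan\zeta)$, and the model with this class probability is calibrated. Its accuracy is $\mathbb P(x_1Z>0)=\frac12+\zeta/\pi$. Its Lipschitz constant is

$$\frac{\tan\zeta}{\sqrt{2\pi}}\sqrt{\lambda^{-2}\sin^2\zeta+\cos^2\zeta},$$

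which is at most $K$ by hypothesis.

For the third, let $u=h_Y\cdot(h_P-\frac12)_+$, which is $K$-Lipschitz by Lemma 1. Calibration gives $\mathbb E[fh_Y\mid h_P]=2h_P-1$. Therefore

$$2\,\mathbb Eu^2=\mathbb E[fu]=\tfrac12\,\mathbb E\big[f(x)\big(u(x_1,x_2)-u(-x_1,x_2)\big)\big]\le\gamma .$$

Finally, $\operatorname{acc}(h)-\frac12=\mathbb Eh_P-\frac12\le\mathbb E|u|\le\sqrt{\gamma/2}$. ∎

Fix $K$ and let $\lambda\to0$, so that we may take $\zeta\sim\sqrt{\pi\gamma}$. The best calibrated model then beats chance by order $\sqrt\gamma$. A calibrated equivariant model beats chance by at most $\gamma$.

**Example 1.** Take $\lambda=0.1$, $K=1.2$ and $\zeta=\pi/6$. The probit model has Lipschitz constant below $1.17$, accuracy $2/3$ and ECE zero. Since $\gamma<0.096$, every model in $\mathscr H_K^G$ with accuracy at least $2/3$ has ECE above $0.07$. The proof uses only the mean confidence, so the bound also holds for binned ECE.

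### 4.2 Invariant Classification

**Proposition 1.** *For each $n\ge3$ there are a correctly $C_n$-invariant binary problem in the plane and a constant $K$ such that $R_K\le1/n$, while every calibrated model in $\mathscr H_K$ with invariant label and confidence has error at least $1/2$.*

*Proof.* On each of $n$ equally spaced rays, place a point of label $0$ at radius $n$ and a point of label $1$ at radius $n+1$. Give the $2n$ points equal mass, and let $K=1-2/n$.

Predict label $1$ with probability $1/n$ at the inner points and $1-1/n$ at the outer points, except on one ray, where the two values are exchanged. The points are at least $1$ apart, so this assignment extends to a $K$-Lipschitz function $\mathbb R^2\to[0,1]$. Its confidence on the data and its accuracy both equal $1-1/n$, so it is calibrated.

An invariant model with error below $1/2$ is correct on both orbits. Lemma 1, applied along a ray, gives $\mathbb Eh_P\le\frac12+\frac K2=1-\frac1n$. Its ECE is at least $1/n$ by (2). ∎

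## 5 Sharp Calibration Bounds for Large Lipschitz Constants

We now fix the data and let $K\to\infty$. The trade-off is then governed by the confidence that a model reports on the true class boundary. We prove a lower bound in terms of this function, construct models that attain it, and optimize. Readers mainly interested in the constants may turn to Section 5.4.

### 5.1 Problem Setup

**Assumption 1 (Regular boundary).** The distribution $\mathbb P$ has a continuous density $q$. The function $f$ is locally constant and equivariant off a closed invariant set $\Sigma$. An invariant, relatively open subset $\Sigma_0\subseteq\Sigma$ is a smooth embedded hypersurface on which $q>0$, and near each of its points $f$ takes different values on the two sides. Let $\sigma$ be $q$ times surface measure on $\Sigma_0$. We require $S=\sigma(\Sigma_0)\in(0,\infty)$ and

$$\mathbb P(\operatorname{dist}(x,\Sigma)<r)=2Sr+o(r)\qquad(r\to0). \tag{3}$$

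Condition (3) allows corners and junctions of several classes, provided that they carry no area.

We use standard tubular coordinates. Let $C\subset\Sigma_0$ be compact and invariant, and let $\eta>0$. For small $\delta$, the map $(z,v)\mapsto\exp_zv$ is an equivariant diffeomorphism onto an open *tube*, where $z$ ranges over an invariant neighborhood of $C$ in $\Sigma_0$ and $v$ over normal vectors with $|v|<\delta$. In the tube, the distance to $\Sigma$ is $|v|$, and the density of $\mathbb P$ relative to $\sigma(dz)\,dv$ lies in $[1-\eta,1+\eta]$.

**Definition 2 (Mirrors and traces).** A point $z\in\Sigma_0$ is a *mirror point* if some $g\in G$ fixes $z$ and reverses its normal direction. Let $\Sigma_m$ be the set of mirror points, and put $\theta=\sigma(\Sigma_m)/S$. A *trace* is an invariant Borel function $t\colon\Sigma_0\to[\frac12,1]$ that equals $\frac12$ on $\Sigma_m$.

The set $\Sigma_m$ is invariant, and it is closed in $\Sigma_0$ because $G$ is compact. For a trace $t$ and $\tau\in[\frac12,1]$, define

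$$T(p)=\sigma(t>p),\qquad D(p)=2S(1-p)-T(p),$$

$$\Lambda_\tau(t)=\int_{1/2}^1\Big[\tau\,T(p)+\min\Big(1,\frac\tau p\Big)D(p)_+\Big]dp,\qquad \Lambda^G_\tau=\inf_t\Lambda_\tau(t). \tag{4}$$

As we will see, $T/K$ is the density of errors in the transition and $D/K$ is its underconfidence. Two traces satisfy

$$\int_{1/2}^1|T-T'|\,dp\le\int|t-t'|\,d\sigma, \tag{5}$$

so (4) is Lipschitz in $t\in L^1(\sigma)$.

### 5.2 ECE Lower Bound

**Theorem 2.** *Under Assumption 1, for each $\tau\in[\frac12,1]$ and uniformly over $h\in\mathscr H_K^G$,*

$$\operatorname{ECE}(h)\ \ge\ \frac{\Lambda^G_\tau-o(1)}K-\tau\operatorname{err}(h).$$

*In particular, $\liminf_{K\to\infty} KR_K^G\ge2\Lambda_{1/2}^G$.*

*Proof.* Let $J=\operatorname{ECE}(h)+\tau\operatorname{err}(h)$. The trace $t\equiv\frac12$ shows that $\Lambda_\tau^G\le S/4$, so we may assume $J\le S/(4K)$.

For $z\in\Sigma_0$ with adjacent labels $i,j$, put $t(z)=\max(u_i(z),u_j(z))$. This function is invariant because $u_{gy}(gx)=u_y(x)$. At a mirror point, some group element fixes $z$ and exchanges $i$ and $j$, so $u_i(z)=u_j(z)$. These values cannot both exceed $\frac12$. Hence $t$ is a trace.

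Let $\psi(p)=\min(1,\tau/p)$ if $p\in(\frac12,1)$ and $D(p)>0$, and let $\psi(p)=0$ otherwise. Put

$$\alpha=(1-p)\psi\in[0,\tfrac12],\qquad\beta=\tau-p\psi\in[0,1].$$

By (2), we have $J\ge\mathbb E\ell$, where $\ell=\alpha(h_P)$ at correctly classified points and $\ell=\beta(h_P)$ elsewhere.

Fix $\eta\in(0,\frac12)$, a compact invariant $C$ with $\sigma(\Sigma_0\setminus C)\le\eta$, and a corresponding tube radius $\delta$. Let $B=\{h_Y\ne f\}\cup\{h_P<1-\eta\}$. By (2), $\mathbb E(1-h_P)\le\operatorname{err}(h)+\operatorname{ECE}(h)\le2J$. Markov's inequality then gives $\mathbb P(B)\le4J/\eta\le S/(\eta K)$.

Call $z\in C$ *good* if $B$ covers length less than $\delta$ of the normal segment through $z$, whose total length is $2\delta$. The other points of $C$ have $\sigma$-measure at most $2S/(\eta\delta K)$.

Let $z$ be good, and name its adjacent labels so that $u_i(z)=t(z)$ and $u_j(z)=\frac12$. Each open half of the segment contains a point outside $B$. The intermediate value theorem gives three disjoint sets of points:

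- On the side of label $i$, the function $u_i$ takes every value between $t(z)$ and $1-\eta$, if $t(z)<1-\eta$. These points are correctly classified.
- On the side of label $j$, the function $u_j$ takes every value in $(\frac12,1-\eta)$. These points are correctly classified.
- On the side of label $j$, the function $u_i$ takes every value in $(\frac12,t(z))$. These points are misclassified.

In each case the value taken is the confidence. If a $K$-Lipschitz function $u$ on an interval takes every value in $(a,b)$, the area formula gives $K\int_{\{a<u<b\}}\varphi(u)\ge\int_a^b\varphi$ for Borel $\varphi\ge0$. By Lemma 1, the integral along the segment therefore satisfies

$$K\int\ell\,dv\ge L(z)-\eta,\qquad L(z)=\int_{t(z)}^1\alpha+\int_{1/2}^1\alpha+\int_{1/2}^{t(z)}\beta\ \le1 .$$

By Fubini's theorem,

$$\int L\,d\sigma=\int_{1/2}^1\big[\alpha(2S-T)+\beta T\big]dp=\int_{1/2}^1[\tau T+\psi D]\,dp=\Lambda_\tau(t).$$

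Integrating over the good points yields

$$KJ\ge(1-\eta)\Big[\Lambda_\tau(t)-\eta-\eta S-\frac{2S}{\eta\delta K}\Big]. \tag{6}$$

Let $K\to\infty$ and then $\eta\to0$. ∎

### 5.3 Matching Upper Bound

The construction has two parts. A *transition layer* along $\Sigma$ realizes a given trace. A small *island* of deliberate errors, away from $\Sigma$, then cancels a chosen part of the miscalibration exactly. The island surrounds an orbit of the following kind.

**Assumption 2 (A small orbit).** Some $x_0\notin\Sigma$ with $q(x_0)>0$ has an orbit of codimension at least two, and its stabilizer fixes a label $y'\ne f(x_0)$.

**Remark 1.** Assumption 2 holds whenever some orbit $Gz\subset\Sigma_0$ has $\sigma(Gz)=0$, and so for every finite group. Indeed, $\dim Gz\le d-2$. Take $x_0=\exp_zv$ for a short nonzero normal vector $v$. Its stabilizer has index at most two in that of $z$ and fixes both adjacent labels.

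We first express a trace as a smooth displacement of the boundary.

**Lemma 2.** *Every trace is an $L^1(\sigma)$ limit of traces $\frac12+|\xi|$, where $\xi$ is a smooth, compactly supported, equivariant normal field on $\Sigma_0$ with $\max|\xi|<\frac12$.*

*Proof.* Averaging a normal field over $G$ makes it equivariant. It preserves smoothness and compactness of support, fixes equivariant fields, and increases neither the supremum norm nor the $L^1(\sigma)$ norm. An equivariant field vanishes on $\Sigma_m$.

Let $z\notin\Sigma_m$ and choose a unit normal $n_z$. The rule $gz\mapsto gn_z$ defines a smooth field along $Gz$. Extend it to a smooth compactly supported normal field and average. The result is equivariant and nonzero at $z$. Countably many such fields have nonvanishing sets that cover $\Sigma_0\setminus\Sigma_m$. Normalizing the first nonzero one at each point gives a Borel equivariant unit normal field $\mathbf n$ on that set.

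Put $\xi_0=(1-\varepsilon)(t-\frac12)\mathbf n$, extended by zero on $\Sigma_m$. Approximate $\xi_0$ in $L^1(\sigma)$ by smooth compactly supported normal fields of norm at most $(1-\varepsilon)/2$, average them, and let $\varepsilon\to0$. ∎

**Lemma 3 (Transition layer).** *Let $t=\frac12+|\xi|$ be as in Lemma 2. For large $K$ there is $h\in\mathscr H_K^G$ with $h_P\ge\frac12$ that equals $(f,1)$ at distance at least $2/K$ from $\Sigma$. Its measure $\mu_e$ is supported in $[\frac12,\max t]$. In total variation on $[\frac12,1)$,*

$$K\mu_c\to(2S-T)\,dp,\qquad K\mu_e\to T\,dp .$$

*Proof.* Take a tube over a compact invariant $C\supseteq\operatorname{supp}\xi$. In a local orientation, $v$ is the signed distance to $\Sigma$ and $\xi$ is a scalar. After shrinking the tube, the gradient of $\exp_zv\mapsto\xi(z)$ is bounded by a constant $c$. Put $\kappa=K-c$.

At $x=\exp_zv$ in the tube, set

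$$h_P(x)=\min\big(1,\tfrac12+|\kappa v-\xi(z)|\big).$$

Let $h_Y(x)$ be the label of the side toward which $\kappa v-\xi(z)$ points, or $f(x)$ if this vector vanishes. Elsewhere set $h=\big(f,\min(1,\frac12+\kappa\operatorname{dist}(x,\Sigma))\big)$.

In the tube, the two formulas agree outside the compact set $\{z\in\operatorname{supp}\xi,\ |v|\le1/\kappa\}$. Thus $h_P$ is locally $(\kappa+c)$-Lipschitz, and hence $K$-Lipschitz. The label is locally constant and equivariant on $\{h_P>\frac12\}$, and $h=(f,1)$ at distance at least $1/\kappa$ from $\Sigma$.

On the normal segment through $z\in C$, the confidence has slope $\pm\kappa$ wherever it lies in $(\frac12,1)$. The misclassified points lie between $v=0$ and $v=\xi(z)/\kappa$, where the confidence traverses $(\frac12,t(z))$ once. On the correctly classified points it traverses $(t(z),1)$ once and $(\frac12,1)$ once. All these points have $|v|\le1/\kappa$, where the density relative to $\sigma(dz)\,dv$ tends uniformly to $1$. Their contributions to $K\mu_c$ and $K\mu_e$ therefore converge in total variation to $(2\sigma(C)-T)\,dp$ and $T\,dp$.

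The remaining points with $h_P<1$ are correctly classified. By (3), their mass is $(S-\sigma(C)+o(1))/K$. Enlarging $C$ while keeping $c$ does not change the model for large $K$, so we may let $\sigma(C)\to S$. ∎

The next lemma lets us add almost arbitrary confidence distributions of mass $O(1/K)$. It works because a region of that mass around a small orbit has radius at least of order $K^{-1/2}$, much more than the width $1/K$ of a transition.

**Lemma 4 (Island).** *Under Assumptions 1 and 2 there is a compact set $U$, disjoint from $\Sigma$, with the following property. Fix $A>0$ and let $K$ be sufficiently large. Suppose $h\in\mathscr H_K^G$ equals $(f,1)$ on $U$, and let $\nu_c,\nu_e$ be measures on $[\frac12,1)$ with*

$$\|\nu_c\|\le A/K,\qquad\nu_e([p,1))\le A(1-p)/K\quad\text{for }p\in[\tfrac12,1).$$

*Put $\omega=K^{-5/4}(1-p)^{-1/2}dp$ on $[\frac12,1)$. Then $h$ can be modified inside $U$, staying in $\mathscr H_K^G$, so that $\mu_c$ gains $\tilde\nu_c=\nu_c+p\,\omega$ and $\mu_e$ gains $\tilde\nu_e=\nu_e+(1-p)\omega$. The only other change is a decrease in $\mu_c(\{1\})$.*

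*Proof.* Let $O=Gx_0$ have codimension $k\ge2$. Let $U$ be a closed tubular neighborhood of $O$ of small radius $r_0\le1$, disjoint from $\Sigma$, on which $q>0$. For $0<r\le r_0$, the function $V(r)=\mathbb P(\operatorname{dist}(x,O)\le r)$ has a derivative comparable to $r^{k-1}$. Since $k\ge2$,

$$V'\le c_0\sqrt V \tag{7}$$

for some constant $c_0$. The invariant function $s(x)=V(\operatorname{dist}(x,O))$ pushes $\mathbb P|_U$ to Lebesgue measure on $[0,V(r_0)]$.

Let $m_e,m_c$ be the masses of $\tilde\nu_e,\tilde\nu_c$. For large $K$ we have $m_e+m_c\le(2A+2)/K<V(r_0)$. Define $P$ on $[0,m_e]$ as the nonincreasing quantile function

$$P(s)=\sup\{p\in[\tfrac12,1]:\tilde\nu_e([p,1))\ge s\}.$$

On $[m_e,m_e+m_c]$, let $P$ be the nondecreasing quantile function of $\tilde\nu_c$, and afterwards let $P=1$. Both measures have full support. So $P$ is continuous, falls from $1$ to $P(m_e)=\frac12$, and returns to $1$.

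On $U$, set $h_P(x)=P(s(x))$. Keep the label $f(x)$ if $s(x)\ge m_e$. If $s(x)<m_e$, use the label $gy'$, where $gx_0$ is the point of $O$ nearest to $x$. By Assumption 2 this label is well defined, locally constant and equivariant. It differs from $f(x)=gf(x_0)$. The label changes only where $h_P=\frac12$, and the two measures change as claimed.

It remains to bound the slope. The density of $(1-p)\omega$ is $K^{-5/4}\sqrt{1-p}$. Hence $P$ is locally Lipschitz on $(0,m_e]$, with $|P'|\le K^{5/4}(1-P)^{-1/2}$ almost everywhere. On this interval,

$$s\le\tilde\nu_e([P(s),1))\le(A+1)(1-P(s))/K,$$

and so $|P'(s)|\sqrt s\le\sqrt{A+1}\,K^{3/4}$. The density of $p\,\omega$ is at least $K^{-5/4}/2$, so on $[m_e,m_e+m_c]$ we have $|P'(s)|\sqrt s\le2\sqrt{2A+2}\,K^{3/4}$.

By (7), the function $P\circ V$ has Lipschitz constant $O(K^{3/4})$, which is below $K$ for large $K$. The model is unchanged near the boundary of $U$, so it remains in $\mathscr H_K^G$. ∎

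**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Fix a trace $t$, a number $\tau\in[\frac12,1]$ and $\varepsilon>0$. For all large $K$, some $h\in\mathscr H_K^G$ satisfies*

$$K\operatorname{err}(h)\le\int_{1/2}^1T\,dp+\int_\tau^1\frac{D_+}p\,dp+\varepsilon,\qquad K\operatorname{ECE}(h)\le\int_{1/2}^\tau D_+\,dp+\varepsilon, \tag{8}$$

*with $\operatorname{ECE}(h)=0$ if $\tau=\frac12$. Consequently,*

$$K\inf_{h\in\mathscr H_K^G}\big[\operatorname{ECE}(h)+\tau\operatorname{err}(h)\big]\to\Lambda_\tau^G,\qquad KR_K^G\to2\Lambda^G_{1/2}.$$

*Proof.* By Lemma 2 and (5), we may assume $t=\frac12+|\xi|$. Take the model of Lemma 3. Its signed measure $\Delta=\Delta_+-\Delta_-$ from (1) is carried by $[\frac12,1)$. In total variation,

$$K\Delta\to\big[(1-p)(2S-T)-pT\big]dp=D\,dp .$$

Choose

$$\nu_c=\frac{\Delta_-}{1-p},\qquad\nu_e=\mathbb 1(p\ge\tau)\,\frac{\Delta_+}p .$$

Since $\Delta_-\le\mu_e$ and $\max t<1$, we have $\|\nu_c\|=O(1/K)$. Since $\Delta_+\le(1-p)\mu_c$, we have

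$$\nu_e([p,1))\le2(1-p)\,\mu_c([\tfrac12,1))=O((1-p)/K).$$

The model equals $(f,1)$ on $U$ for large $K$, so Lemma 4 applies. The terms containing $\omega$ cancel in (1), and the new signed measure is

$$\Delta+(1-p)\nu_c-p\,\nu_e=\mathbb 1(p<\tau)\,\Delta_+ .$$

This is zero when $\tau=\frac12$. The new error is $\|\mu_e\|+\|\nu_e\|+O(K^{-5/4})$, which proves (8).

The second bound in (8) plus $\tau$ times the first equals $\Lambda_\tau(t)+(1+\tau)\varepsilon$. Taking the infimum over $t$ and applying Theorem 2 gives both limits. ∎

The constant in Theorem 2 therefore cannot be improved for any problem that satisfies the two assumptions.

### 5.4 The Optimal Trade-off

When no orbit has positive boundary area, the group matters only through the mirror fraction $\theta$. Put $p_0=(1+\theta)/2$. For $\tau\in[\frac12,p_0]$, define

$$a(\tau)=\frac{1-\theta^2}4+2p_0\ln\frac{p_0}\tau-2(p_0-\tau),\qquad e(\tau)=\frac{\theta^2}4-(p_0-\tau)^2 .$$

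The function $a(\tau)$ is strictly decreasing, so the following defines a continuous function on $[0,\infty)$:

$$\mathcal E_\theta(a)=\begin{cases}\frac14-a,&a\le\frac{1-\theta^2}4,\\[2pt] e(\tau),&a=a(\tau),\\[2pt] 0,&a\ge a(\frac12).\end{cases}$$

**Theorem 4.** *Suppose Assumption 1 holds and every orbit has $\sigma$-measure zero. For every $a\ge0$,*

$$K\inf\{\operatorname{ECE}(h):h\in\mathscr H_K^G,\ \operatorname{err}(h)\le aS/K\}\to S\,\mathcal E_\theta(a).$$

*Moreover,*

$$KR_K^G\to S\Big[\frac{1-\theta^2}4+(1+\theta)\ln(1+\theta)-\theta\Big].$$

*In particular, $KR_K\to S/4$.*

*Proof.* Assumption 2 holds by Remark 1. Every trace has $T\le S(1-\theta)$. As a function of $T$, the integrand in (4) is nonincreasing up to $2S(1-p)$ and increasing afterwards. It is therefore minimized pointwise by

$$T_*(p)=S\min\big(2(1-p),\,1-\theta\big),\qquad\text{for which}\quad D=2S(p_0-p)_+ .$$

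Every multiple $\rho T_*$ with $0\le\rho\le1$ comes from a trace. For $\theta=1$, take $t\equiv\frac12$. Otherwise, the image of $\sigma$ in $X/G$ is atomless, so some invariant Borel function $W$ pushes $\sigma|_{\Sigma_0\setminus\Sigma_m}$ to Lebesgue measure on $[0,S(1-\theta)]$. Put $t=\sup\{p\in[\frac12,1]:\rho T_*(p)>W\}$, with $t=\frac12$ on $\Sigma_m$ and wherever this set is empty. Then $\sigma(t>p)=\rho T_*(p)$.

Evaluating (4) at $T_*$ gives $\Lambda_1^G=S/4$, and $\Lambda_\tau^G=S\big(e(\tau)+\tau a(\tau)\big)$ for $\tau\le p_0$. Theorem 2 now gives the lower bound on the first two pieces of $\mathcal E_\theta$. On the third piece it is trivial.

For the upper bound, apply Theorem 3. The choices $\rho T_*$ with $\tau=1$ give the first piece, and $T_*$ with $\tau\in[\frac12,p_0]$ gives the second. For $a>0$, start from a slightly smaller value of $a$ and use continuity to absorb $\varepsilon$. For $a=0$, use Lemma 3 with $\xi=0$.

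Finally, $2\Lambda^G_{1/2}=S\,a(\frac12)$, which is the stated limit. The trivial group satisfies the hypotheses with $\theta=0$. ∎

We can now say exactly when a correct symmetry is costly. The next result does not require Assumption 2.

**Theorem 5.** *Under Assumption 1, $R_K^G/R_K\to1$ if and only if the mirror set and every orbit have $\sigma$-measure zero. If one of these sets has measure $b>0$, then every $h\in\mathscr H_K^G$ with $\operatorname{err}(h)\le(1+o(1))R_K$ satisfies*

$$\operatorname{ECE}(h)\ge\frac1K\Big(\frac{b^3}{1024\,S^2}-o(1)\Big).$$

*Proof.* If all these sets are null, apply Theorem 4 with $\theta=0$.

Otherwise, every trace takes some value $p^*$ on a set of measure at least $b$. Since $\int_{1/2}^1(T+D)\,dp=S/4$,

$$2\Lambda_{1/2}(t)-\frac S4=\int_{1/2}^1\Big(\frac{1-p}pD_++D_-\Big)dp\ge\int_{1/2}^1(1-p)|D|\,dp. \tag{9}$$

Extend $T(p)=\sigma(t>p)$ to all real $p$, and let $F(p)$ be $2S(1-p)$ clipped to $[0,S]$. Then $F$ is $2S$-Lipschitz, and $D=F-T$ vanishes outside $[\frac12,1]$. Put $l=b/(8S)$.

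If $T(p^*)\le F(p^*)-b/2$, then $D\ge b/4$ on $[p^*,p^*+l]$. If not, then $T(p)\ge T(p^*)+b>F(p^*)+b/2$ for $p<p^*$, so $D\le-b/4$ on $[p^*-l,p^*)$. In either case the interval lies in $[\frac12,1]$, and (9) is at least $(b/4)\,l^2/2=b^3/(512S^2)$.

Thus $\Lambda_{1/2}^G\ge S/8+b^3/(1024S^2)$. The remaining claims follow from Theorem 2 and $KR_K\to S/4$. ∎

**Corollary 1.** *Under Assumptions 1 and 2, the ratio $R_K^G/R_K$ converges to a limit in $[1,\,8\ln2-4]$. The upper value, about $1.545$, is attained when $\theta=1$.*

*Proof.* The trace $t\equiv\frac12$ has $2\Lambda_{1/2}(t)=(2\ln2-1)S$. When $\theta=1$, it is the only trace up to null sets. Apply Theorem 3, together with $R_K^G\ge R_K$ and $KR_K\to S/4$. ∎

### 5.5 Examples

**Example 2 (Selecting the largest element of a set).** Let $x$ be standard Gaussian in $\mathbb R^n$ with $n\ge2$. Let $f(x)=\arg\max_ix_i$, and let the symmetric group permute coordinates and labels. The set $\Sigma_0$ consists of the points where exactly two coordinates tie for the maximum. Writing $\phi=\Phi'$,

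$$S=\sqrt2\binom n2\int\phi(y)^2\,\Phi(y)^{n-2}\,dy .$$

The distance to $\Sigma$ is the gap between the two largest coordinates divided by $\sqrt2$. That gap has the continuous density $n(n-1)\int\phi(y)\phi(y+r)\Phi(y)^{n-2}dy$ at $r\ge0$, which verifies (3).

Exchanging the two tied coordinates is a reflection, so $\theta=1$. Imposing permutation equivariance raises the least calibrated error from asymptotically $S/(4K)$ to $(2\ln2-1)S/K$. Taking $\tau=0.58$ shows that $\mathcal E_1(\frac14)>0.073$. Thus, for large $K$, an equivariant model as accurate as the best calibrated unconstrained one has ECE above $0.073\,S/K$.

**Example 3 (Rotation invariance and group order).** Let $q$ be a positive continuous radial density on $\mathbb R^d$, let $f(x)=\mathbb 1(|x|>1)$, and let $G=\mathrm{SO}(d)$ fix the labels. The origin satisfies Assumption 2. The boundary is one orbit, so a trace is a constant $t$, and

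$$2\Lambda_{1/2}(t)=S\Big[t-\frac12+\int_t^1\frac{2(1-p)}p\,dp\Big].$$

The minimum is at $t=2/3$. Hence $KR_K^G\to(2\ln\frac32-\frac12)S\approx0.311\,S$.

In the plane, each fixed cyclic subgroup $C_n$ gives the limit $S/4$ by Theorem 4. Suppose instead that $n/K\to\infty$. The trace in the proof of Theorem 2 is then $K$-Lipschitz and $C_n$-invariant on the circle, so it lies within $\pi K/n$ of a constant. Inequality (6), with $C$ the whole circle, is uniform in $n$. Together with (5), it gives the same lower bound as for $\mathrm{SO}(2)$, and the $\mathrm{SO}(2)$-invariant models attain it. Increasing the order of a correct group can therefore raise the least calibrated error by about $24\%$.

## 6 Limitations

Our results concern the best models in a class at the population level. They do not account for the sample efficiency of equivariant networks, which may outweigh the cost found here. They rely on deterministic labels and on comparing models under the same Lipschitz bound.

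The lower bounds apply to all networks with Lipschitz class probabilities. For two labels, our constructions are also given by such probabilities. For three or more labels they are label and confidence pairs, and we have not shown that they extend to probability vectors with the same Lipschitz constant. When Assumption 2 fails, Theorems 2 and 5 still hold, but we do not determine the exact constant.

## 7 Future Work

Example 3 leaves open the behavior of $C_n$ when $n$ is comparable to $K$. It would also be useful to extend (4) to noisy labels whose conditional probabilities jump across the boundary. Incorrect invariance acts as label noise on the orbit space, so such an extension could treat correct and incorrect symmetry in one formula.

## 8 Discussion and Conclusions

The Lipschitz lower bound of Berman et al. (2026) has a counterpart that needs no symmetry mismatch. Its order is $1/K$, and its optimal constant is determined by the area of the class boundary and the action of the group on it. Part of the cost is paid by every Lipschitz model. The rest is caused by the symmetry, and it is present exactly when mirrors or a single orbit cover a positive area of the boundary. For a fixed problem with a small orbit, symmetry raises the least calibrated error by a factor of at most about $1.545$ as $K$ grows. At a fixed Lipschitz constant, no such factor holds uniformly over problems.
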